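# Global Convergence of Damped Semismooth Newton and Quasi-Newton Methods in Convex Weighted ℓ¹-Regularization with Finite Basis Injectivity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Maass and Muoi proved local convergence of semismooth Newton and quasi-Newton methods for weighted ℓ¹-regularization in Hilbert spaces. They left open whether step sizes alone can make these methods converge globally. We show that they can, for every value of the shrinkage parameter. We assume that the weights are bounded away from zero and that the smooth term is convex and bounded below, with a locally Lipschitz second derivative that is positive on finitely supported vectors. The second derivative may be compact.

The damped Newton method then converges in norm from every starting point, with a quadratic final rate. The damped Broyden method converges superlinearly from every starting point and every initial operator, if it moves along a kernel vector whenever its linear system is singular. The damped BFGS and DFP methods converge superlinearly from every finitely supported starting point and every positive definite initial operator. For the Newton and Broyden methods, convexity can be replaced by regularity and compactness conditions on a level set of the residual.

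**Keywords:** Sparsity Regularization, Semismooth Newton Method, Semismooth Quasi-Newton Method, Damping, Global Convergence.

## 1 Introduction

We study the problem

$$\min_{u\in\mathcal H}\ F(u)+\Phi(u),\qquad \Phi(u)=\sum_{k\in\Lambda}\omega_k|\langle u,\varphi_k\rangle| .\tag{1}$$

Here $\{\varphi_k\}_{k\in\Lambda}$ is an orthonormal basis of a separable real Hilbert space $\mathcal H$, and $\omega_k\ge\omega_{\min}>0$. Throughout, $F:\mathcal H\to\mathbb R$ is twice Fréchet differentiable and $F''$ is locally Lipschitz continuous.

The standard example is $F(u)=\frac12\|K(u)-f^\delta\|^2$, which comes from an ill-posed equation $K(u)=f$ with noisy data $f^\delta$. In this case $F''$ is typically compact, so strong convexity is not available.

Fix $\beta>0$ and let $\mathbb S$ be soft shrinkage with thresholds $\beta\omega_k$. The stationary points of (1) are the solutions of

$$D(u):=u-\mathbb S\big(u-\beta F'(u)\big)=0.\tag{2}$$

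Griesse and Lorenz [13] applied the semismooth Newton method (SSN) to (2) for linear $K$. Maass and Muoi [16] proved its local superlinear convergence for general $F$ in their Theorem 3.1. They also introduced a semismooth quasi-Newton method (SSQN), in which $F''(u^n)$ is replaced by an operator $C^n$. For Broyden's update, their Theorem 5.1 gives linear convergence if $u^0$ is close to a solution $u^*$ and $C^0$ is close to $F''(u^*)$. Local superlinear results in infinite dimensions for methods of this kind were later obtained by Mannel and Rund [17].

Two questions are raised in [16, Section 8]. The first is whether

$$u^{n+1}=u^n-t^nD_1(u^n)^{-1}D(u^n)\tag{3}$$

converges globally for suitable step sizes $t^n$, where $D_1(u^n)$ is the generalized derivative of $D$ formed with $C^n$. The second is whether the BFGS and DFP updates can be used. The first question is delicate. Undamped active set iterations can cycle [3, 8], and the direction in (3) need not decrease $\|D\|$, even if $C^n=F''(u^n)$.

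The globalizations known to us fall into three groups.

- *The direction is changed.* Hans and Raasch [14] use Bouligand–Newton directions, under a condition on an accumulation point. They remove that condition in [15] by modifying the direction further. Their directions involve complementarity subproblems. Polyhedral subproblems are used in [11], pivoting along a piecewise linear path in [22], and proximal subproblems in [1, 2].
- *Other steps are added.* Newton or quasi-Newton steps are combined with first-order steps or directions in [18, 20, 24, 26, 28].
- *The parameter $\beta$ is restricted so that a smooth merit function is available.* The forward–backward envelope [21] requires $\beta\sup\|F''\|<1$. The dual functional in [27] applies when $F$ is a linear least squares term plus $\|u\|^2/(2\beta)$.

In this paper we keep the direction in (3), allow every $\beta>0$, and choose the step sizes by testing several short steps together. We answer both questions under the condition

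$$\begin{gathered}F\text{ is convex and bounded below, and}\\ \langle F''(u)h,h\rangle>0\ \text{ for all }u\text{ and all finitely supported }h\ne0.\end{gathered}\tag{4}$$

For linear $K$, this is the finite basis injectivity property of [4]. Neither strict complementarity nor the existence of accumulation points is assumed. Our results are as follows.

1. Under (4), damped SSN converges from every $u^0$, with a quadratic final rate. The damped Broyden method converges Q-superlinearly from every $u^0$ and $C^0$; if $D_1$ is singular, it takes a step in the kernel. Damped BFGS and DFP converge Q-superlinearly for finitely supported $u^0$ and positive definite $C^0$ (Theorem 5.1).
2. For SSN and Broyden's method, (4) can be replaced by Assumption 3.1 on a level set of $\|D\|$ containing $u^0$. This assumption allows nonconvex $F$ (Theorem 4.1 and Lemma 5.1).
3. If $F''$ is uniformly positive, bounded and Lipschitz, SSN converges with every sufficiently small constant step size. The threshold depends only on $\beta$, these bounds and the initial residual, and not on the dimension (Theorem 3.1).

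The main difficulty is that a step across a kink of $\mathbb S$ causes an error of the same order as the step. Kinks may be crossed at every step, so it is not clear that short steps help. We prove that the accumulated error nevertheless tends to zero with the step size, by an estimate independent of the number of coefficients.

Several tools are borrowed. The Newton path is classical [10], and Georg [12] traced smooth curves by quasi-Newton steps. Delayed acceptance goes back to the watchdog technique [7]. We also use Minty's reflection [19] and the energy increment argument known from regularity lemmas [25].

Section 2 contains the estimate for the kink errors. Sections 3 and 4 treat damped SSN and damped SSQN. In Section 5 we verify our hypothesis on $C^n$ for three updates.

## 2 Auxiliary results

We write $u_k=\langle u,\varphi_k\rangle$. For $J\subset\Lambda$, let $P_J$ be the orthogonal projection onto the closed span $\mathcal H_J$ of $\{\varphi_k:k\in J\}$. With $S_\theta(x)=\operatorname{sgn}(x)\max\{|x|-\theta,0\}$, we have $\mathbb S(z)_k=S_{\beta\omega_k}(z_k)$. Put $z(u)=u-\beta F'(u)$ and

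$$\mathbb A(u)=\{k:|z(u)_k|>\beta\omega_k\},\qquad \mathbb B(u)=\{k:|z(u)_k|=\beta\omega_k\}.$$

Both sets are finite. With $G(u)=P_{\mathbb A(u)}$, the generalized derivative of [16] and the Newton direction are

$$D'(u)=I-G(u)\big(I-\beta F''(u)\big),\qquad N(u)=-D'(u)^{-1}D(u).$$

**Definition 2.1** *A point $x$ is called regular if $\langle F''(x)h,h\rangle>0$ for every nonzero $h\in\mathcal H_{\mathbb A(x)\cup\mathbb B(x)}$ with $G(x)F''(x)h=0$.*

**Remark 2.1** *This means that the active block of $F''(x)$ is invertible and its Schur complement on $\mathbb B(x)$ is positive definite. It is the condition familiar from Robinson's strong regularity [23].*

**Lemma 2.1** *Let $x$ be regular. There are $\delta>0$ and $\kappa\ge1$ such that the following hold for all $u,u'\in B_\delta(x)$.*

*(a) $\mathbb A(x)\subset\mathbb A(u)\subset\mathbb A(x)\cup\mathbb B(x)$ and $\|D(u)-D(x)-D'(u)(u-x)\|\le\kappa\|u-x\|^2$.*

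*(b) $D'(u)$ is invertible, each of $\|D(u)\|$, $\|D'(u)^{-1}\|$, $\beta\|F''(u)\|$ is at most $\kappa$, and $\beta\|F''(u)-F''(u')\|\le\kappa\|u-u'\|$.*

*(c) $\beta\langle F''(u)h,h\rangle\ge-\kappa\|u-u'\|$ for $h=N(u)-N(u')$.*

*Part (a) does not require regularity.*

Proof. Write $\mathbb A=\mathbb A(x)$, $\mathbb B=\mathbb B(x)$ and $\mathbb I=\Lambda\setminus(\mathbb A\cup\mathbb B)$.

(a) Since $z(x)\in\mathcal H$ and $\omega_k\ge\omega_{\min}$, the coefficients $z(x)_k$ with $k\notin\mathbb B$ have a uniform positive distance from $\pm\beta\omega_k$. This gives the inclusions for $u$ near $x$. It also shows that no kink lies strictly between $z(u)_k$ and $z(x)_k$. Hence
$$\mathbb S(z(u))-\mathbb S(z(x))=G(u)\big(z(u)-z(x)\big),$$
and Taylor's formula gives the estimate.

(b) Let $\mathbb A\subset J\subset\mathbb A\cup\mathbb B$. A vector $h$ in the kernel of $I-P_J(I-\beta F''(x))$ satisfies $h\in\mathcal H_J$ and $P_JF''(x)h=0$. By regularity, $h=0$. The operator is a finite rank perturbation of $I$, so it is invertible. There are finitely many such $J$, and (b) follows from (a) and the local Lipschitz continuity of $F''$.

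(c) There is $c>0$ such that
$$\langle F''(x)h,h\rangle+c\big(\|P_{\mathbb I}h\|^2+\|P_{\mathbb A}F''(x)h\|^2\big)\ge\|h\|^2/c\qquad\text{for all }h.$$
Otherwise, unit vectors $h^i$ violating this inequality for $c=i$ would satisfy $P_{\mathbb I}h^i\to0$ and $P_{\mathbb A}F''(x)h^i\to0$. A subsequence would converge in norm to a vector contradicting regularity. By continuity, the left side stays nonnegative when $F''(x)$ is replaced by $F''(u)$ with $u$ near $x$.

The Newton equation gives $P_{\mathbb I}N(u)=-P_{\mathbb I}u$ and $\beta P_{\mathbb A}F''(u)N(u)=-P_{\mathbb A}D(u)$, and likewise for $u'$. Near $x$, the maps $D$ and $F''$ are Lipschitz and $N$ is bounded. For $h=N(u)-N(u')$, both $P_{\mathbb I}h$ and $P_{\mathbb A}F''(u)h$ are therefore $O(\|u-u'\|)$. This proves (c). ∎

We now estimate the errors made at kinks, first for one coefficient. Let $\theta\ge0$ and $R(x)=2S_\theta(x)-x$. This function is $1$-Lipschitz. On the three pieces $(-\infty,-\theta)$, $[-\theta,\theta]$, $(\theta,\infty)$ it is affine, with slopes $1,-1,1$.

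Let $M,r$ be positive integers, $q=Mr$, and $z_0,\dots,z_q\in\mathbb R$. For $0\le n<q$ define
$$a_n=q(z_{n+1}-z_n),\qquad b_n=\begin{cases}a_n,&|z_n|>\theta,\\-a_n,&|z_n|\le\theta,\end{cases}\qquad \ell_n=q\big(R(z_{n+1})-R(z_n)\big)-b_n .$$
Let $\bar a,\bar b,\bar\ell$ be the means over all $n$. For $0\le i<M$, let $\bar a_i,\bar b_i$ be the means over $ir\le n<(i+1)r$. Finally, put
$$E=\frac1q\sum_na_n^2,\qquad V=\frac1M\sum_i(\bar a_i-\bar a)^2,\qquad X=\frac1M\sum_i(\bar b_i^2-\bar a_i^2).$$

**Lemma 2.2** *We have $\bar\ell^{\,2}\le2X+31\,(V+E/M)^{1/3}E^{2/3}$.*

Proof. Note that $\bar a^2+V=\frac1M\sum_i\bar a_i^2\le E$. We have $\bar\ell=R(z_q)-R(z_0)-\bar b$, where $|R(z_q)-R(z_0)|\le|\bar a|$ and $\bar b^2\le X+\bar a^2+V$. Hence

$$\bar\ell^{\,2}-2X\le4\bar a^2+2V.\tag{5}$$

For a second bound, suppose $\bar a\ne0$ and put $\sigma=\sqrt V+\sqrt{E/M}$. Call $i$ *crossing* if $z_{ir},\dots,z_{(i+1)r}$ do not all lie in one piece. By the Cauchy–Schwarz inequality, these points are within $\sqrt{E/M}$ of $z_{ir}$, and
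$$\Big|z_{ir}-z_0-\frac iM\bar a\Big|=\Big|\frac1M\sum_{i'<i}(\bar a_{i'}-\bar a)\Big|\le\sqrt V .$$
For crossing $i$, the number $z_0+i\bar a/M$ is thus within $\sigma$ of $\theta$ or $-\theta$. The fraction $f$ of crossing indices satisfies
$$f\le\frac{4\sigma}{|\bar a|}+\frac2M\le\frac{6\sigma}{|\bar a|}.$$

If $i$ is not crossing, then $\bar b_i=\pm\bar a_i$, and $\ell_n=0$ for $ir\le n<(i+1)r$. Since $|\ell_n|\le2|a_n|$ for all $n$, we obtain
$$\bar\ell^{\,2}\le4fE,\qquad -X\le\frac1M\sum_{i\text{ crossing}}\bar a_i^2\le2f\bar a^2+2V.$$
Therefore

$$\bar\ell^{\,2}-2X\le\frac{48\,\sigma E}{|\bar a|}+4V.\tag{6}$$

Use (5) if $|\bar a|^3\le12\sigma E$, and (6) otherwise. In both cases $\bar\ell^{\,2}-2X\le21(\sigma E)^{2/3}+4V$. The claim follows from $\sigma^2\le2(V+E/M)$ and $V\le E$. ∎

Next we sum over the coefficients. Let $m$ be a multiple of $M^{M+1}$. For $a=(a_0,\dots,a_{m-1})\in\mathcal H^m$ put $\|a\|_m^2=\frac1m\sum_n\|a_n\|^2$. For $1\le j\le M+1$, divide $\{0,\dots,m-1\}$ into $M^j$ consecutive blocks of equal length, the *blocks of level $j$*. Let $\mathbb E_j$ replace each entry by the mean over its block. The $\mathbb E_j$ are orthogonal projections with increasing ranges.

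**Lemma 2.3** *Let $z^0,\dots,z^m\in\mathcal H$, and let $G_n$ be the projection onto the coefficients with $|z^n_k|>\beta\omega_k$. Put*
$$a_n=m(z^{n+1}-z^n),\qquad b_n=(2G_n-I)a_n,\qquad \ell_n=2m\big(\mathbb S(z^{n+1})-\mathbb S(z^n)\big)-2G_na_n .$$
*Then there is $j\in\{2,\dots,M+1\}$ such that*
$$\|\mathbb E_1\ell\|_m^2\le2\big(\|\mathbb E_jb\|_m^2-\|\mathbb E_ja\|_m^2\big)+40M^{-1/3}\|a\|_m^2 .$$

Proof. The $M$ differences $\mathbb E_ja-\mathbb E_{j-1}a$ are orthogonal, and their sum has norm at most $\|a\|_m$. Hence some $j$ satisfies $\|\mathbb E_ja-\mathbb E_{j-1}a\|_m^2\le\|a\|_m^2/M$.

Fix a coefficient $k$ and a block of level $j-1$, of length $q$. After multiplying $z^n_k$ and $\beta\omega_k$ by $m/q$, the $k$-th coefficients of $a_n,b_n,\ell_n$ are the quantities of Lemma 2.2. We apply that lemma, sum over $k$ and average over the blocks. Hölder's inequality gives
$$\|\mathbb E_{j-1}\ell\|_m^2\le2\big(\|\mathbb E_jb\|_m^2-\|\mathbb E_ja\|_m^2\big)+31\Big(\|\mathbb E_ja-\mathbb E_{j-1}a\|_m^2+\frac{\|a\|_m^2}M\Big)^{1/3}\|a\|_m^{4/3}.$$
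Finally, $\|\mathbb E_1\ell\|_m\le\|\mathbb E_{j-1}\ell\|_m$ and $31\cdot2^{1/3}<40$. ∎

## 3 Damped Semismooth Newton Method (SSN)

This section concerns the iteration $u^{n+1}=u^n+t^nN(u^n)$. An ordinary line search on $\|D\|$ can fail for it.

**Example 3.1** *Let $\mathcal H=\mathbb R^2$, $\beta=1$, $\omega_1=\omega_2=2$ and*
$$F(u)=\tfrac12(u_1^2+4u_1u_2+5u_2^2)-4u_1-2u_2 .$$
*This function is strongly convex. At $u=(-1,1)$ we have $z(u)=(2,0)$, so $\mathbb A(u)=\emptyset$ and $N(u)=-u$. For $0\le t\le1$ one finds $D(u+tN(u))=(-1-t,\,1-t)$. Its squared norm is $2+2t^2$, so every step size in $(0,1]$ increases the residual.*

We shall see that many short steps taken together do reduce the residual. We work under the following assumption.

**Assumption 3.1** *For some $c_0\in(0,\infty]$, the set $\mathcal L=\{u:\|D(u)\|<c_0\}$ has two properties.*

1) *Every point of $\mathcal L$ is regular.*

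2) *If $u\in\mathcal L$, $0\le\lambda\le1$ and $D(x^i)\to\lambda D(u)$, then $\{x^i\}$ has a norm convergent subsequence.*

**Remark 3.1** *Condition 1) does not require convexity. Condition 2) holds, for example, if $\mathcal L$ is bounded and $F'$ maps bounded sets to relatively compact sets. Indeed, $F'(x^i)$ then converges along a subsequence, and so does $D(x^i)-\beta F'(x^i)$. The latter vector is $z(x^i)$ with its coefficients truncated to $[-\beta\omega_k,\beta\omega_k]$. It therefore agrees with $z(x^i)$ outside one finite index set. Hence a further subsequence of $z(x^i)$, and thus of $x^i$, converges.*

In the convex case no boundedness or compactness hypothesis is needed.

**Lemma 3.1** *If (4) holds, then Assumption 3.1 holds with $c_0=\infty$ for every $\beta>0$. Moreover, $D$ has exactly one zero, the minimizer of (1).*

Proof. Condition 1) is immediate. For $d\in\mathcal H$ put
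$$\Theta_d(v)=F(v+d)-\beta^{-1}\langle d,v\rangle+\Phi(v).$$
Since $\mathbb S=(I+\beta\partial\Phi)^{-1}$, the equation $D(u)=d$ is equivalent to $\beta^{-1}d-F'(u)\in\partial\Phi(u-d)$. This says that $u-d$ minimizes $\Theta_d$. Such minimizers lie in the range of $\mathbb S$, so they are finitely supported. By (4), $\Theta_d$ is strictly convex on $\mathcal H_J$ for every finite $J$. Thus $D$ is injective.

Let $d=D(u)$ and $0\le\lambda<1$. Every subgradient $\xi$ of $\Phi$ satisfies $\langle\xi,v\rangle\le\Phi(v)$ for all $v$. Together with the convexity of $F$, this gives
$$\beta^{-1}\langle d,v\rangle\le\langle F'(u),v\rangle+\Phi(v)\le F(v+\lambda d)+\Phi(v)+c,$$
with $c$ independent of $v$. Hence
$$\Theta_{\lambda d}(v)\ge(1-\lambda)\big(\inf F+\omega_{\min}\|v\|\big)-\lambda c .$$
So $\Theta_{\lambda d}$ is coercive, convex and lower semicontinuous, and it has a minimizer. Thus $\lambda d$ lies in the range of $D$. In particular, $D$ has a zero.

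It remains to show that $d^i:=D(x^i)\to d=D(x)$ implies $x^i\to x$. Let $J=\mathbb A(x)\cup\mathbb B(x)$. On the finite dimensional space $\mathcal H_J$, the convex functions $\Theta_{d^i}$ converge locally uniformly to $\Theta_d$, whose unique minimizer is $x-d$. For large $i$ they therefore have minimizers $v^i$ on $\mathcal H_J$, and $v^i\to x-d$. Their optimality condition is $v^i=P_J\mathbb S(z(v^i+d^i))$. By Lemma 2.1(a), $P_J$ can be omitted for large $i$. Then $D(v^i+d^i)=d^i$, and injectivity gives $x^i=v^i+d^i\to x$. ∎

For $\bar u\in\mathcal H$ and $\kappa\ge1$ define
$$\Omega=\Big\{x:\min_{0\le\lambda\le1}\|D(x)-\lambda D(\bar u)\|\le1/\kappa\Big\},\qquad \Omega^+=\bigcup_{x\in\Omega}B_{1/\kappa}(x).$$

**Definition 3.1** *We call $\kappa$ admissible for $\bar u$ if $\|D(\bar u)\|\ge1/\kappa$ and the estimates (b), (c) of Lemma 2.1 hold with this $\kappa$ on every ball $B_{1/\kappa}(x)$, $x\in\Omega$.*

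In this case $\|N\|\le\kappa^2$ on $\Omega^+$, and $D$ has Lipschitz constant $2+\kappa$ on each of these balls.

**Lemma 3.2** *Let Assumption 3.1 hold, $\bar u\in\mathcal L$ and $D(\bar u)\neq0$. There is an admissible $\kappa$ for which $\bigcup_{u\in\Omega^+}\mathbb A(u)$ is finite.*

Proof. By Condition 2), the set $\Gamma=D^{-1}(\{\lambda D(\bar u):0\le\lambda\le1\})\subset\mathcal L$ is compact. Cover it by finitely many open balls from Lemma 2.1. There is $\delta>0$ such that each $B_{2\delta}(x)$, $x\in\Gamma$, lies in one of them. For large $\kappa$, every point of $\Omega$ has distance less than $\delta$ from $\Gamma$. Otherwise Condition 2) would give a sequence at distance at least $\delta$ from $\Gamma$ converging to a point of $\Gamma$. Hence every sufficiently large $\kappa$ has the required properties. ∎

The next lemma is the central step. It allows inexact directions, which we need in Section 4.

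**Lemma 3.3** *For each $\kappa\ge1$ there is a power of two $M$, depending only on $\kappa$ and bounded by a polynomial in $\kappa$, with the following property. Let $\kappa$ be admissible for $\bar u$, let $m$ be a multiple of $M^{M+1}$, and let $x^0=\bar u,x^1,\dots,x^m$ satisfy*

$$\frac1m\sum_{n<\nu}\big\|m(x^{n+1}-x^n)-N(x^n)\big\|^2\le M^{-2}\tag{7}$$

*for every $\nu\le m$ such that $x^0,\dots,x^{\nu-1}\in\Omega^+$. Then each segment $[x^n,x^{n+1}]$ lies in a ball $B_{1/\kappa}(x)$ with $x\in\Omega$, and*
$$\|D(x^m)\|\le\tfrac12\|D(\bar u)\|.$$

Proof. The constants $c$, and those in $O(\cdot)$, are bounded by polynomials in $\kappa$. Take $M>\kappa(\kappa^2+1)$ and put $r=m/M$. We prove by induction that $x^{ir}\in\Omega$ for $0\le i\le M$. This is clear for $i=0$. Let $i\ge1$ and suppose it holds for all $i'<i$.

*Step 1: the steps stay in the balls.* By (7), the bound $\|N\|\le\kappa^2$ and induction on $n$,

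$$\|x^n-x^{i'r}\|\le\frac{\kappa^2+1}M<\frac1\kappa\qquad\text{for }i'<i,\quad i'r\le n\le(i'+1)r.\tag{8}$$

For the rest of this induction step, replace $x^n$ by $x^{ir}$ for $n>ir$. Put $v_n=m(x^{n+1}-x^n)$. Put $w_n=N(x^n)$ for $n<ir$, and $w_n=0$ otherwise. Then $\|v-w\|_m\le1/M$.

Define $G_n,a,b,\ell$ as in Lemma 2.3 with $z^n=z(x^n)$, and set
$$\hat a_n=(I-\beta F''(x^n))w_n,\qquad \hat b_n=(2G_n-I)\hat a_n .$$
Taylor's formula gives $\|a_n-\hat a_n\|\le(1+\kappa)\|v_n-w_n\|+\kappa^3\|x^{n+1}-x^n\|$. Since $2G_n-I$ is an isometry,

$$\|\hat a_n\|=\|\hat b_n\|\le c,\qquad \|a-\hat a\|_m=\|b-\hat b\|_m\le c/M.\tag{9}$$

*Step 2: the kink errors are small in the mean.* For $n<ir$, the Newton equation reads $w_n-G_n\hat a_n=-D(x^n)$. Therefore
$$\hat b_n=(I+\beta F''(x^n))w_n+2D(x^n).$$
Let $n,n'<ir$ lie in one block of level 1. Put $h=w_n-w_{n'}$ and $H=\beta F''(x^n)$. By (8),
$$\hat a_n-\hat a_{n'}=(I-H)h+O(1/M),\qquad \hat b_n-\hat b_{n'}=(I+H)h+O(1/M).$$
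Estimate (c) now gives
$$\|\hat a_n-\hat a_{n'}\|^2-\|\hat b_n-\hat b_{n'}\|^2=-4\langle Hh,h\rangle+O(1/M)\le c/M .$$
On the remaining blocks the left side is zero.

For any level $j$, the number $\|\hat a-\mathbb E_j\hat a\|_m^2$ is half the mean of $\|\hat a_n-\hat a_{n'}\|^2$ over all ordered pairs in a common block of that level. The same holds for $\hat b$. As $\|\hat a\|_m=\|\hat b\|_m$, we get
$$\|\mathbb E_j\hat b\|_m^2-\|\mathbb E_j\hat a\|_m^2=\|\hat a-\mathbb E_j\hat a\|_m^2-\|\hat b-\mathbb E_j\hat b\|_m^2\le c/M .$$
By (9), such a bound also holds for $a$ and $b$. Lemma 2.3 yields

$$\|\mathbb E_1\ell\|_m\le cM^{-1/6}.\tag{10}$$

*Step 3: the residual decreases.* By the definition of $\ell_n$,
$$\begin{aligned}m\big(D(x^{n+1})-D(x^n)\big)&=v_n-G_na_n-\tfrac12\ell_n\\&=-D(x^n)+(v_n-w_n)-G_n(a_n-\hat a_n)-\tfrac12\ell_n\end{aligned}$$
for $n<ir$. These indices form a union of blocks of level 1. Summing over them and using (8)–(10), we obtain
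$$D(x^{ir})=D(\bar u)-\frac1M\sum_{i'<i}D(x^{i'r})+O(M^{-1/6}).$$
This holds with the same constant for all smaller $i$. The numbers
$$\gamma_i=\|D(x^{ir})-(1-1/M)^iD(\bar u)\|$$
thus satisfy $\gamma_i\le cM^{-1/6}+\frac1M\sum_{i'<i}\gamma_{i'}$. By the discrete Gronwall inequality, $\gamma_i\le3cM^{-1/6}$.

Choose $M$ so that this bound is at most $1/(8\kappa)$. Then $x^{ir}\in\Omega$, which completes the induction. For $i=M$ we get
$$\|D(x^m)\|\le\big(\mathrm e^{-1}+\tfrac18\big)\|D(\bar u)\|\le\tfrac12\|D(\bar u)\|.\qquad∎$$

Lemmas 2.2, 2.3 and 3.3 use neither the finiteness of the active sets nor a positive lower bound for the weights. This leads to our first convergence theorem.

**Theorem 3.1** *Let the weights $\omega_k\ge0$ be arbitrary. Suppose that $\mu I\le F''(u)\le\tau I$ on $\mathcal H$ with $\mu>0$, and that $F''$ has Lipschitz constant $L$. For $u^0\in\mathcal H$ put*
$$\kappa=\max\Big\{3,\ 2+\beta\tau,\ 1+\frac{1+\beta\tau}{\beta\mu},\ \beta L\|D(u^0)\|\Big\}.$$
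*There is $t_0>0$, depending only on $\kappa$, such that for every $t\in(0,t_0]$ the iterates $u^{n+1}=u^n+tN(u^n)$ converge to the minimizer $u^*$ of (1), and*
$$\|u^n-u^*\|\le8\kappa^2\,2^{-nt/2}\,\|D(u^0)\|.$$

Proof. The operator $D'(u)$ is block triangular. Its diagonal blocks are the identity and the active block of $\beta F''(u)$. Hence $\|D'(u)^{-1}\|\le1+(1+\beta\tau)/(\beta\mu)\le\kappa$.

Take $M$ from Lemma 3.3 and put $t_0=\kappa^{-2}M^{-M-2}$. Let $m$ be the least multiple of $M^{M+1}$ with $mt\ge1$. Then $mt-1\le1/(\kappa^2M)$.

Consider $m$ steps from a point $\bar u$ with $0<\sigma:=\|D(\bar u)\|\le\|D(u^0)\|$. Replace $F$ by $\sigma^{-2}F(\sigma\,\cdot)$, the weights by $\omega_k/\sigma$, and $\bar u$ by $\bar u/\sigma$. This divides all iterates and residuals by $\sigma$, preserves $\mu$ and $\tau$, and replaces $L$ by $\sigma L$.

In the scaled problem, $\|D\|\le3$ on $\Omega^+$, and estimate (c) holds by convexity. So $\kappa$ is admissible. Condition (7) holds because $(mt-1)\kappa^2\le1/M$. By Lemma 3.3, the $m$ steps halve the residual. In the original scale their total length is at most $2\kappa^2\sigma$.

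Repeating this argument shows that $\{u^n\}$ has finite length. Its limit is a zero of $D$, hence the minimizer. Summing the geometric series of lengths and using $m\le2/t$ gives the estimate. ∎

**Remark 3.2** *For quadratic $F$ we have $L=0$. One step size, determined by $\beta\mu$ and $\beta\tau$, then works for all starting points, weights, linear terms and dimensions. The value of $t_0$ in the proof is exponentially small in a power of $\kappa$ and is not meant for computation. The next section chooses the step sizes adaptively.*

## 4 Damped Semismooth quasi-Newton Method (SSQN)

An *update rule* assigns bounded operators $C^0,C^1,\dots$ to a sequence $x^0=u^0,x^1,\dots$, where $C^n$ depends only on $x^0,\dots,x^n$. We write
$$p^n=x^{n+1}-x^n,\qquad y^n=F'(x^{n+1})-F'(x^n),\qquad D_1(x^n)=I-G(x^n)(I-\beta C^n).$$
For finite $J\subset\Lambda$ let $\mathcal V_J=\mathcal H_J+\operatorname{span}\{u^0\}$.

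**Definition 4.1** *An update rule is called stable if, for every finite $J$ and every $R>0$, there is $B<\infty$ with the following property. For every finite sequence in $\mathcal V_J$ with $x^0=u^0$, $p^n\ne0$ and $\sum_n\|p^n\|\le R$, the operators $C^n$ are defined and*
$$\sum_n\frac{\beta^2\|P_J(C^n-F''(x^n))p^n\|^2}{\|p^n\|^2}\le B .$$

The rule $C^n=F''(x^n)$ is stable, so this section includes SSN.

---

**Algorithm 4.1** Damped SSN and SSQN

**Input:** $u^0$, $\beta>0$, and an update rule with initial operator $C^0$.

Set $\bar u=u^0$ and repeat the following *cycle*. Stop if a zero of $D$ is met at any stage.

1. Set $m=1$.
2. Set $x^0=\bar u$ and $\rho=\|D(\bar u)\|^{1/2}m^{-2/3}$. Starting with the operator stored at $\bar u$, do the following for $n=0,\dots,m-1$.
   - If $D_1(x^n)$ is invertible, put $d^n=-D_1(x^n)^{-1}D(x^n)$, $t^n=\min\{1/m,\ \rho/\|d^n\|\}$ and $p^n=t^nd^n$.
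   - Otherwise put $t^n=0$ and choose $p^n\in\ker D_1(x^n)$ with $\|p^n\|=\rho$.
   - Put $x^{n+1}=x^n+p^n$ and $s_n=\beta\|G(x^n)(y^n-C^np^n)\|$, and update the operator.
3. Test whether
$$\|D(x^m)\|\le\tfrac12\|D(\bar u)\|\qquad\text{and}\qquad\sum_{n<m}s_n\le\|D(\bar u)\|.\tag{11}$$
If so, accept the $m$ steps and their updates, set $\bar u=x^m$, and end the cycle. Otherwise discard them, double $m$, and return to Step 2.

**Output:** the accepted points $u^0,u^1,u^2,\dots$, numbered consecutively.

---

**Remark 4.1** *The operator $D_1(x^n)$ is invertible exactly when the finite active block of $C^n$ is invertible, and otherwise it has a nontrivial kernel. In the invertible case the step has the form (3) and costs one linear solve on the active set, as in [16, Section 6]. In both cases $p^n+t^nx^n\in\mathcal H_{\mathbb A(x^n)}$. Hence the points stay in $\mathcal V_J$ as long as all active sets lie in $J$.*

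Every step satisfies $D_1(x^n)p^n=-t^nD(x^n)$. We measure its error by
$$\varepsilon_n=\frac{\beta\|G(x^n)(C^n-F''(x^n))p^n\|}{\|p^n\|}=\frac{\|(D_1(x^n)-D'(x^n))p^n\|}{\|p^n\|}.$$
If $\|D'(x^n)^{-1}\|\le\kappa$, then

$$\|p^n-t^nN(x^n)\|\le\kappa\varepsilon_n\|p^n\|.\tag{12}$$

If $\beta F''$ is $\kappa$-Lipschitz on $[x^n,x^{n+1}]$, then

$$\big|s_n-\varepsilon_n\|p^n\|\big|\le\kappa\|p^n\|^2.\tag{13}$$

**Lemma 4.1** *Let Assumption 3.1 hold, let $u^0\in\mathcal L$, and let the update rule be stable. Then every cycle ends after finitely many trials.*

Proof. The starting point $\bar u$ of the cycle lies in $\mathcal L$ by (11). Take $\kappa$ from Lemma 3.2 and $M$ from Lemma 3.3. Let the finite set $J$ contain the active sets on $\Omega^+$ and those of all points accepted so far. Let $R_0$ be the total length of the accepted steps. Take $B$ from Definition 4.1 with $R=R_0+2\kappa^2+2$. None of these quantities depends on $m$. For large $m$,
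$$2\kappa^2/m<\rho\le1,\qquad4\kappa^2B\rho\le1 .$$

Consider the first $\nu$ steps of such a trial, where $x^0,\dots,x^{\nu-1}\in\Omega^+$. Call a step *good* if $\kappa\varepsilon_n\le\frac12$, and *bad* otherwise. For a good step, (12) gives $\|p^n\|\le2\kappa^2/m<\rho$. Hence $t^n=1/m$ and
$$\|mp^n-N(x^n)\|\le2\kappa^3\varepsilon_n .$$

We claim that these $\nu$ steps have total length at most $2\kappa^2+1$ and satisfy $\sum_{n<\nu}\varepsilon_n^2\le B$. Suppose the length bound holds for $\nu-1$. Since $\rho\le1$, the $\nu$ steps have length at most $2\kappa^2+2$. Stability applies to the accepted points followed by these trial points, and gives $\sum_{n<\nu}\varepsilon_n^2\le B$. So at most $4\kappa^2B$ steps are bad, and the length is at most $2\kappa^2+4\kappa^2B\rho\le2\kappa^2+1$. The claim follows by induction.

Consequently,
$$\frac1m\sum_{n<\nu}\|mp^n-N(x^n)\|^2\le\frac{4\kappa^6B+4\kappa^2B(m\rho+\kappa^2)^2}{m}=O(m^{-1/3}).$$
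For large $m$, condition (7) holds and $M^{M+1}$ divides $m$. Lemma 3.3 gives the first inequality in (11) and shows that we may take $\nu=m$. Then $\sum_n\|p^n\|^2=O(1/m)$. By (13) and the Cauchy–Schwarz inequality, $\sum_ns_n=O(m^{-1/2})$. So the second inequality in (11) also holds for large $m$. ∎

We can now prove the main theorem.

**Theorem 4.1** *Let Assumption 3.1 hold, let $u^0\in\mathcal L$, and let the update rule be stable. Then Algorithm 4.1 either stops at a solution of (2) or generates a sequence with the following properties.*

1. *$\sum_n\|u^{n+1}-u^n\|<\infty$, and $u^n$ converges in norm to a solution $u^*$ of (2).*
2. *Every sufficiently late cycle consists of one step (3) with $t^n=1$.*
3. *The convergence is Q-superlinear. If $C^n=F''(u^n)$, it is Q-quadratic.*

Proof. Suppose the algorithm does not stop. From now on, $p^n,t^n,s_n,\varepsilon_n$ refer to the accepted step from $u^n$ to $u^{n+1}$.

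By Lemma 4.1 there are infinitely many cycles. Their starting points satisfy $\|D(\bar u^j)\|\le2^{-j}\|D(u^0)\|$. By Assumption 3.1, a subsequence converges to a regular zero $u^*$. Choose $\delta,\kappa$ such that Lemma 2.1 holds on $B_{2\delta}(u^*)$ and $16\kappa^2\delta\le1$. For $u$ in this ball and $e=u-u^*$, parts (a) and (b) give

$$\|N(u)+e\|\le\kappa^2\|e\|^2\le\tfrac18\|e\|,\qquad\frac{\|e\|}{2\kappa}\le\|D(u)\|\le(2+\kappa)\|e\|.\tag{14}$$

*Convergence.* Choose $j$ with
$$\|\bar u^j-u^*\|+4\kappa\|D(\bar u^j)\|<\delta,\qquad\|D(\bar u^j)\|^{1/2}\le\min\{\delta,\,1/(8\kappa^2)\}.$$
All accepted steps from $\bar u^j$ on have length at most $\min\{\delta,1/(8\kappa^2)\}$. By (11), they satisfy $\sum s_n\le2\|D(\bar u^j)\|$.

Put $e^n=u^n-u^*$. For such a step with $\|e^n\|<\delta$, (12)–(14) give
$$\|p^n+t^ne^n\|\le\tfrac18t^n\|e^n\|+\kappa s_n+\tfrac18\|p^n\|.$$
Inserting $\|p^n\|\le\|p^n+t^ne^n\|+t^n\|e^n\|$, we find $\|p^n+t^ne^n\|\le\frac12t^n\|e^n\|+2\kappa s_n$. Hence
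$$\|e^{n+1}\|\le\big(1-\tfrac12t^n\big)\|e^n\|+2\kappa s_n,\qquad\|p^n\|\le\tfrac32t^n\|e^n\|+2\kappa s_n .$$
By the first inequality and induction, the iterates stay in $B_\delta(u^*)$ and $\sum t^n\|e^n\|<\infty$. By the second, $\sum\|p^n\|<\infty$. So the whole sequence converges, and its limit is $u^*$.

*Full steps and rates.* By Lemma 2.1(a), the active sets of all $u^n$ lie in one finite set $J$. The sequence lies in $\mathcal V_J$ and has finite length. Stability gives $\sum\varepsilon_n^2<\infty$, so $\varepsilon_n\to0$. This is the Dennis–Moré condition [9].

Let $u^n$ start a sufficiently late cycle, so that $\kappa\varepsilon_n\le\frac12$. Then (12) excludes $t^n=0$. Thus $D_1(u^n)$ is invertible, and $p^n$ is a positive multiple of $d=-D_1(u^n)^{-1}D(u^n)$. This vector $d$ is the first direction of every trial in the cycle. By (12), $\|d-N(u^n)\|\le\kappa\varepsilon_n\|d\|$. With (14) we obtain $\|d\|\le3\|e^n\|$ and

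$$\|u^n+d-u^*\|\le\big(\kappa^2\|e^n\|+3\kappa\varepsilon_n\big)\|e^n\|.\tag{15}$$

For large $n$ we have $\|d\|\le\|D(u^n)\|^{1/2}$, so the trial with $m=1$ is the full step $d$. By (13)–(15), both left sides in (11) are $o(\|D(u^n)\|)$ for this trial. It is therefore accepted, and $u^{n+1}=u^n+d$.

Estimate (15) now gives Q-superlinear convergence. For exact second derivatives, $\varepsilon_n=0$ and the rate is quadratic. ∎

**Remark 4.2** *Near any zero where $D'(u)^{-1}$ is uniformly bounded, (14) holds without regularity. Started close to such a zero with $C^n=F''(u^n)$, Algorithm 4.1 accepts $m=1$ from the beginning. It then coincides with the method of [16, Theorem 3.1].*

## 5 Three specific cases of SSQN

We now verify stability for the Broyden, BFGS and DFP updates. We adapt the bounded deterioration argument of [5] and the potential function of Byrd and Nocedal [6], letting the reference operator move with the points. We write $(v\otimes w)h=\langle w,h\rangle v$.

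Fix $J$, $R$ and a sequence as in Definition 4.1. Let $P$ be the orthogonal projection onto the finite dimensional space $\mathcal V=\mathcal V_J$, and put
$$\hat C_n=PC^n|_{\mathcal V},\qquad H_n=\int_0^1PF''(x^n+\xi p^n)|_{\mathcal V}\,d\xi .$$
Then $Py^n=H_np^n$. Since $p^n\in\mathcal V$, in each of the three cases below $\hat C_n$ obeys the same update formula as $C^n$, with $y^n$ replaced by $H_np^n$.

On the compact ball $\{x\in\mathcal V:\|x-u^0\|\le R\}$, the map $F''$ is bounded and has some Lipschitz constant $L$. Hence

$$\sum_n\|H_{n+1}-H_n\|\le2LR,\qquad\big\|H_n-PF''(x^n)|_{\mathcal V}\big\|\le L\|p^n\|.\tag{16}$$

It therefore suffices to bound

$$\sum_n\frac{\|(\hat C_n-H_n)p^n\|^2}{\|p^n\|^2}\tag{17}$$

independently of the sequence.

### 5.1 SSQN with Broyden's update

The update used in [16] is
$$C^{n+1}=C^n+\frac{(y^n-C^np^n)\otimes p^n}{\|p^n\|^2}.$$

**Lemma 5.1** *Broyden's update is stable for every $u^0$ and every bounded operator $C^0$.*

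Proof. Put $E_n=\hat C_n-H_n$ and $v=p^n/\|p^n\|$. Then $\hat C_{n+1}-H_n=E_n(I-v\otimes v)$. Let $\alpha_n$, $\alpha_n'$ and $\eta_n$ be the Frobenius norms of $E_n$, $E_n(I-v\otimes v)$ and $H_{n+1}-H_n$. We have
$$\alpha_n^2-\alpha_n'^2=\|E_nv\|^2,\qquad\alpha_{n+1}\le\alpha_n'+\eta_n .$$
Hence $\alpha_n\le\alpha:=\alpha_0+\sum\eta_n$ and $\sum(\alpha_n-\alpha_n')\le\alpha$. The sum (17) is thus at most $2\alpha^2$. By (16), $\alpha$ is bounded independently of the sequence. ∎

### 5.2 SSQN with the BFGS and DFP updates

Omitting the index $n$, these updates are
$$C^+=C-\frac{Cp\otimes Cp}{\langle Cp,p\rangle}+\frac{y\otimes y}{\langle y,p\rangle}$$
and
$$C^+=\Big(I-\frac{y\otimes p}{\langle y,p\rangle}\Big)C\Big(I-\frac{p\otimes y}{\langle y,p\rangle}\Big)+\frac{y\otimes y}{\langle y,p\rangle}.$$

**Lemma 5.2** *Let (4) hold, let $u^0$ be finitely supported, and let $C^0$ be bounded, self-adjoint and positive definite. Then both updates are stable. Along finitely supported sequences, all $C^n$ are positive on nonzero finitely supported vectors.*

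Proof. All vectors in $\mathcal V$ are finitely supported. By (4) and compactness, $H_n\ge\mu I$ with $\mu>0$ independent of the sequence. Thus $\langle y^n,p^n\rangle>0$, and both updates are defined and keep $\hat C_n$ positive definite. Since $J$ can be enlarged, the last assertion follows.

Consider BFGS. Put $\psi(X)=\operatorname{tr}X-\ln\det X$ and
$$X_n=H_n^{-1/2}\hat C_nH_n^{-1/2},\qquad X_n'=H_n^{-1/2}\hat C_{n+1}H_n^{-1/2},\qquad v_n=\frac{H_n^{1/2}p^n}{\|H_n^{1/2}p^n\|}.$$
With $q_n=\langle X_nv_n,v_n\rangle$, the update reads $X_n'=X_n-q_n^{-1}X_nv_n\otimes X_nv_n+v_n\otimes v_n$. We have $\det X_n'=\det X_n/q_n$, and therefore

$$\psi(X_n)-\psi(X_n')=\frac{\|X_nv_n-q_nv_n\|^2}{q_n}+(q_n-1-\ln q_n)\ge0.\tag{18}$$

Let $\eta_n=\|H_{n+1}-H_n\|/\mu$. Then $H_n\le(1+\eta_n)H_{n+1}$ and $H_{n+1}\le(1+\eta_n)H_n$. Using $\operatorname{tr}X\le2\psi(X)$ and $\dim\mathcal V\le\psi(X)$, we get
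$$\psi(X_{n+1})\le\psi(X_n')+\eta_n\big(\operatorname{tr}X_n'+\dim\mathcal V\big)\le(1+3\eta_n)\psi(X_n').$$

By (16), the values $\psi(X_n)$ and the sum of the terms (18) are bounded independently of the sequence. The eigenvalues of $X_n$ thus lie in a fixed compact subinterval of $(0,\infty)$. Hence (18) is at least a fixed positive multiple of
$$\|X_nv_n-q_nv_n\|^2+(q_n-1)^2=\|(X_n-I)v_n\|^2 .$$
Since $\|(\hat C_n-H_n)p^n\|\le\|H_n\|\,\|(X_n-I)v_n\|\,\|p^n\|$, the sum (17) is bounded.

For DFP, the inverse $\hat C_n^{-1}$ obeys the BFGS formula with $p^n$ and $H_np^n$ interchanged. The same argument applies to $X_n^{-1}$, with the same $v_n$ and $\eta_n$. It gives two-sided eigenvalue bounds for $X_n$ and a bound for $\sum\|(X_n^{-1}-I)v_n\|^2$. Multiplying each vector by $X_n$ again bounds (17). ∎

We collect the results for convex problems.

**Theorem 5.1** *Let $\omega_k\ge\omega_{\min}>0$, let $F''$ be locally Lipschitz, and let (4) hold. For every $\beta>0$, Algorithm 4.1 either stops at the unique minimizer of (1), or converges to it in norm and eventually takes only full steps, in each of the following cases.*

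1. *$C^n=F''(u^n)$ and $u^0$ is arbitrary. The rate is Q-quadratic.*
2. *Broyden's update is used, with arbitrary $u^0$ and arbitrary bounded $C^0$. The rate is Q-superlinear.*
3. *The BFGS or DFP update is used, $u^0$ is finitely supported, and $C^0$ is bounded, self-adjoint and positive definite. The rate is Q-superlinear.*

*In cases 1 and 3, every step has the form (3) with $0<t^n\le1$. In case 2, this holds for all but finitely many steps.*

Proof. Combine Lemma 3.1, Theorem 4.1 and Lemmas 5.1 and 5.2. In cases 1 and 3 the active block of $C^n$ is always positive definite, so $D_1$ is always invertible. ∎

**Remark 5.1** *The theorem covers $F(u)=\frac12\|Ku-f^\delta\|^2$ for every bounded linear $K$ with finite basis injectivity, in particular for every injective compact $K$. It permits $u^0=0$ and $C^0=I$. The initial error $C^0-F''(u^*)$ need be neither small nor compact.*

## 6 Conclusion and future work

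Under condition (4), step sizes suffice to make the semismooth Newton method of [16] globally convergent for every $\beta>0$, and the final rate is quadratic. Global convergence with a superlinear rate holds for BFGS and DFP from finitely supported starting points and positive definite initial operators. It also holds for Broyden's method, with kernel steps in the singular case. For Newton's and Broyden's methods, the results extend to nonconvex problems under Assumption 3.1.

Some questions remain open. We have no explicit bound on the number of trials in the ill-posed case, and we have not tested Algorithm 4.1 numerically. We do not know whether the step size in Theorem 3.1 can be taken inversely polynomial in $\kappa$. Nonconvex problems with irregular points in the level set are not covered.

## References

[1] A. Alphonse, P. Dvurechensky, I. P. A. Papadopoulos, and C. Sirotenko. LeAP-SSN: A semismooth Newton method with global convergence rates. arXiv:2508.16468, 2025.

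[2] A. Alphonse, P. Dvurechensky, and C. Sirotenko. Skip the Hessian, keep the rates: Globalized semismooth Newton with lazy Hessian updates. arXiv:2602.08069, 2026.

[3] I. Ben Gharbia and J. Ch. Gilbert. Nonconvergence of the plain Newton-min algorithm for linear complementarity problems with a P-matrix. *Math. Program.*, 134:349–364, 2012.

[4] K. Bredies and D. A. Lorenz. Linear convergence of iterative soft-thresholding. *J. Fourier Anal. Appl.*, 14:813–837, 2008.

[5] C. G. Broyden, J. E. Dennis, and J. J. Moré. On the local and superlinear convergence of quasi-Newton methods. *J. Inst. Math. Appl.*, 12:223–245, 1973.

[6] R. H. Byrd and J. Nocedal. A tool for the analysis of quasi-Newton methods with application to unconstrained minimization. *SIAM J. Numer. Anal.*, 26:727–739, 1989.

[7] R. M. Chamberlain, M. J. D. Powell, C. Lemaréchal, and H. C. Pedersen. The watchdog technique for forcing convergence in algorithms for constrained optimization. *Math. Program. Study*, 16:1–17, 1982.

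[8] F. E. Curtis, Z. Han, and D. P. Robinson. A globally convergent primal-dual active-set framework for large-scale convex quadratic optimization. *Comput. Optim. Appl.*, 60:311–341, 2015.

[9] J. E. Dennis and J. J. Moré. A characterization of superlinear convergence and its application to quasi-Newton methods. *Math. Comp.*, 28:549–560, 1974.

[10] P. Deuflhard. *Newton Methods for Nonlinear Problems.* Springer, Berlin, 2004.

[11] J.-P. Dussault, M. Frappier, and J. Ch. Gilbert. Polyhedral Newton-min algorithms for complementarity problems. HAL preprint, 2019.

[12] K. Georg. On tracing an implicitly defined curve by quasi-Newton steps and calculating bifurcation by local perturbations. *SIAM J. Sci. Stat. Comput.*, 2:35–50, 1981.

[13] R. Griesse and D. A. Lorenz. A semismooth Newton method for Tikhonov functionals with sparsity constraints. *Inverse Problems*, 24:035007, 2008.

[14] E. Hans and T. Raasch. Global convergence of damped semismooth Newton methods for ℓ₁ Tikhonov regularization. *Inverse Problems*, 31:025005, 2015.

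[15] E. Hans and T. Raasch. A globally convergent and locally quadratically convergent modified B-semismooth Newton method for ℓ₁-penalized minimization. arXiv:1508.03448, 2015.

[16] P. Maass and P. Q. Muoi. Semismooth Newton and quasi-Newton methods in weighted ℓ¹-regularization of nonlinear inverse problems. Report 11–02, Zentrum für Technomathematik, Universität Bremen, 2011.

[17] F. Mannel and A. Rund. A hybrid semismooth quasi-Newton method for structured nonsmooth operator equations in Banach spaces. *J. Convex Anal.*, 29:183–204, 2022.

[18] A. Milzarek and M. Ulbrich. A semismooth Newton method with multidimensional filter globalization for l₁-optimization. *SIAM J. Optim.*, 24:298–333, 2014.

[19] G. J. Minty. Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.*, 29:341–346, 1962.

[20] W. Ouyang and A. Milzarek. A trust region-type normal map-based semismooth Newton method for nonsmooth nonconvex composite optimization. arXiv:2106.09340, 2021.

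[21] P. Patrinos and A. Bemporad. Proximal Newton methods for convex composite optimization. In *Proc. 52nd IEEE Conference on Decision and Control*, 2013.

[22] D. Ralph. Global convergence of damped Newton's method for nonsmooth equations via the path search. *Math. Oper. Res.*, 19:352–389, 1994.

[23] S. M. Robinson. Strongly regular generalized equations. *Math. Oper. Res.*, 5:43–62, 1980.

[24] L. Stella, A. Themelis, and P. Patrinos. Forward-backward quasi-Newton methods for nonsmooth optimization problems. *Comput. Optim. Appl.*, 67:443–487, 2017.

[25] T. Tao. Szemerédi's regularity lemma revisited. *Contrib. Discrete Math.*, 1:8–28, 2006.

[26] A. Themelis and P. Patrinos. SuperMann: a superlinearly convergent algorithm for finding fixed points of nonexpansive operators. arXiv:1609.06955, 2016.

[27] D. Wachsmuth. A globalized inexact semismooth Newton method for strongly convex optimal control problems. arXiv:2503.21612, 2025.

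[28] H. Zeng, W. Ouyang, and A. Milzarek. A linesearch-type normal map-based semismooth Newton method for nonsmooth nonconvex composite optimization. arXiv:2602.13000, 2026.
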